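\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\clingo}{\texttt{clingo}}
\newcommand{\dlv}{\texttt{dlv}}
\newcommand{\cli}{\mathit{cli}}
\newcommand{\dl}{\mathit{dlv}}
\newcommand{\op}{\mathit{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\HI}{\langle H,I\rangle}
\newcommand{\modelsht}{\models_{ht}}
\newcommand{\sneg}{\mathord{\rotatebox[origin=c]{180}{$\neg$}}}
\newcommand{\ruleo}{\mathrel{\texttt{:-}}}
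\newcommand{\SE}{\mathit{SE}}
\newcommand{\HT}{\mathit{HT}}
\newcommand{\AGG}{\mathit{AGG}}

\title{Recursive Aggregates as Intensional Functions:\\
A Direct Proof of the Correspondence with \clingo\ and \dlv}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fandinno and Hansen that First-Order formulas with intensional functions capture the \clingo\ and \dlv\ semantics of recursive aggregates. The proof covers all programs of their language, finite or infinite. We read their definitions with one misprint corrected and with the set sort ranging over all sets of tuples. Our argument evaluates the First-Order and the propositional translation of a rule on the same pair of sets of atoms, and needs no intermediate logic or auxiliary translation. We also derive their characterizations of strong equivalence and, for finite programs, their reduction to classical satisfaction in standard interpretations.
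\end{abstract}

\section{Introduction}

In answer set programming (ASP), an \emph{aggregate} lets a rule test the size or the total weight of a set. When that set depends on the head of the rule, the meaning of the rule depends on the solver. The solver \clingo\ follows the semantics by \citet{ferraris11}, as generalized in Abstract Gringo \citep{gebser15}, while \dlv\ follows \citet{faber11}. For instance, the program
\begin{equation}\label{eq:example}
\texttt{p :- \#count\{1 : not p\} < 1.}
\end{equation}
has the answer sets $\emptyset$ and $\{p\}$ under the former semantics, and only $\emptyset$ under the latter \citep{harrison19}. Both semantics can be defined by turning a program into an infinitary propositional formula and taking a reduct.

An alternative is to translate rules into First-Order (FO) sentences in which function symbols denote the sets. \citet{fhl22,fhl24} developed this approach under restrictions on recursion. \citet{fh23} removed the restrictions for \clingo\ by making these functions intensional in the sense of \citet{bartholomew19}. The main result of \citet[Theorems~5 and~6]{fh25} is that this approach captures the answer sets of both solvers. More recently, \citet[Theorem~2]{cabalar26} obtained a correspondence with \clingo\ for a language that includes arithmetic, but in which neither aggregate atoms nor their conditions may be negated.

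The proof by \citet{fh25} brings the two translations into a common language. It extends infinitary logic with intensional functions and a second negation, grounds FO sentences into that logic, and proves that grounding preserves satisfaction. For \dlv, it also encodes the reduct by a double negation in front of rule bodies and compares two auxiliary rewritings. Altogether, it passes through four propositions in the main text and fifteen lemmas in the appendix.

In this paper, we show that the common language, the grounding operator and the rewritings can all be dispensed with. The FO interpretations involved are determined by two sets of atoms, so the two translations can be compared by their truth values. We first compare them classically. This essentially settles the case of \dlv, whose translation evaluates rule bodies classically in each of the two worlds. For \clingo, we repeat the same computation inside the reduct. The results on strong equivalence follow from this comparison.

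The theorems are those of \citeauthor{fh25}; our contribution is the shorter route to them. We keep their calculation of the implications that fail in the translation of an aggregate, whose finite propositional counterpart is Proposition~12 of \citet{ferraris11}. The link between reducts and the logic of Here-and-There is Proposition~3 of the same paper, and the pairs of sets that we use are SE-models in the sense of \citet{turner03}. None of these results is assumed: the last section proves everything from the definitions.

\section{Preliminaries}

The definitions in this section and the next are those of \citet{fh25}, apart from two points that we discuss after Definition~\ref{def:stable}.

\paragraph{Syntax of programs with aggregates.}
The \emph{terms} of a program are numerals, symbolic constants, variables, $\mathit{inf}$ and $\mathit{sup}$. An expression without variables is \emph{ground}. A fixed total order on ground terms gives meaning to the comparison symbols $=,\neq,<,>,\leq,\geq$, for which we write~$\prec$. A \emph{basic literal} is an \emph{atom} $p(\bt)$ or a \emph{comparison} $t\prec t'$, preceded by at most two occurrences of $\mathit{not}$. An \emph{aggregate element} $E$ has the form $\bt:\bl$, with $\bt$ a list of terms and $\bl$ a list of basic literals. An \emph{aggregate atom} has the form $\#\op\{E\}\prec u$, with $u$ a term. Here $\op$ is an operation name, such as \texttt{count} or \texttt{sum}, that comes with a function $\widehat{\op}$ from sets of tuples of ground terms to ground terms. We use no property of these functions.

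A \emph{literal} is a basic literal, or an aggregate atom preceded by at most two occurrences of $\mathit{not}$. A \emph{program} is a possibly infinite set of \emph{rules}
\[
\mathit{Head}\ruleo B_1,\dots,B_n,
\]
whose head is an atom or $\bot$ and whose body is a list of literals. The variables that occur in a rule outside its aggregate elements are \emph{global}. Substituting ground terms for them produces an \emph{instance} of the rule.

\paragraph{Here-and-There with intensional functions.}
We use many-sorted FO formulas with equality, built with $\bot,\wedge,\vee,\to,\forall,\exists$ and an additional negation~$\sneg$. As usual, $\neg F$ abbreviates $F\to\bot$. Classical satisfaction~$\models$ treats $\sneg$ in the same way as~$\neg$.

Some predicate and function constants are designated as \emph{intensional}. An \emph{ht-interpretation} $\HI$ consists of two interpretations that have the same universes, agree on all non-intensional symbols, and satisfy $p^H\subseteq p^I$ for each intensional predicate~$p$. For sentences, which may contain names of domain elements, the relation $\modelsht$ is given by three clauses:
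\begin{itemize}
\item if $F$ is atomic, is $\bot$, or has the form $\sneg G$, then $\HI\modelsht F$ iff $H\models F$ and $I\models F$;
\item a conjunction or universal sentence is ht-satisfied iff all its members or instances are, and a disjunction or existential sentence iff one of them is;
\item $\HI\modelsht F\to G$ iff $I\models F\to G$, and $\HI\modelsht F$ implies $\HI\modelsht G$.
\end{itemize}
For $H=I$ these clauses reduce to the classical ones, so $\langle I,I\rangle\modelsht F$ iff $I\models F$.

\section{Programs With Aggregates as First-Order Sentences}

Throughout, $x$ and $z$ range over $\{\cli,\dl\}$ and indicate the semantics of \clingo\ or \dlv.

\paragraph{Target signature.}
An aggregate element $E$ of a rule gives rise to the \emph{set symbol} $E/\bX$, where $\bX$ lists in lexicographic order the variables of $E$ that are global in the rule. Let $\cS$ be a set of set symbols that includes those of the programs under discussion, and let $\cP$ be a set of predicate symbols that includes those of these programs and of~$\cS$. The signature $\sigma=\sigma(\cP,\cS)$ has a \emph{general}, a \emph{tuple} and a \emph{set} sort. Program terms are of the general sort.

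The intensional symbols are the predicates in $\cP$ and, for each $E/\bX\in\cS$, the \emph{set functions} $s^{\cli}_{E/\bX}$ and $s^{\dl}_{E/\bX}$. Their arguments are general, and the set functions take values in the set sort. The remaining symbols are the ground terms, the comparison symbols, the constructors $\mathit{tuple}$, the membership predicate $\in$ between tuples and sets, and the operation names $\op$, which map sets to general objects.

\paragraph{Translations.}
The translation $\tau^x$ leaves atoms, comparisons and $\bot$ unchanged. It maps an aggregate atom $\#\op\{E\}\prec u$ with set symbol $E/\bX$ to the atomic formula
\[
\op\bigl(s^x_{E/\bX}(\bX)\bigr)\prec u.
\]
Each $\mathit{not}$ becomes $\neg$ under $\tau^{\cli}$ and $\sneg$ under $\tau^{\dl}$. A list of literals becomes a conjunction, and a rule becomes the universal closure of the implication from its body to its head. The theory $\tau^x\Pi$ collects the translations of the rules of~$\Pi$. To translate an instance of a rule, we drop the universal closure and make the corresponding substitution, keeping the set functions of the original rule.

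\paragraph{Standard interpretations.}
In a \emph{standard} interpretation, the general universe consists of the ground program terms, each denoting itself. The tuple universe consists of the tuples of such terms whose length is that of the list $\bt$ in some member of~$\cS$, and the set universe is its power set. Comparisons, $\mathit{tuple}$ and $\in$ have their intended meanings, and $\op$ denotes~$\widehat{\op}$. Thus only the intensional symbols are left open. For standard interpretations $H,I,J$, we write $\cH,\cI,\cJ$ for the sets of ground program atoms over $\cP$ that they satisfy.

Consider a set symbol $E/\bX$, where $E$ is $\bt:\bl$, and a tuple $\ba$ of ground terms for~$\bX$. The following notation depends on this choice. Let $\bY$ list the other variables of $E$, and let $\Psi$ be the set of tuples of ground terms of the same length as~$\bY$. For $\by\in\Psi$, the lists $\bt_\by$ and $\bl_\by$ result from substituting $\ba,\by$ for $\bX,\bY$ in $\bt$ and~$\bl$. For $D\subseteq\Psi$, put $[D]=\{\bt_\by\mid\by\in D\}$.

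An \emph{agg-interpretation} is a standard interpretation $I$ such that, for all $E/\bX$, $\ba$ and $x$,
\begin{equation}\label{eq:there}
s^x_{E/\bX}(\ba)^I=[\{\by\mid I\models\tau^x\bl_\by\}].
\end{equation}
An \emph{agg-ht-interpretation} is an ht-interpretation $\HI$ such that $I$ is an agg-interpretation and, for all $E/\bX$ and $\ba$,
\begin{align}
s^{\cli}_{E/\bX}(\ba)^H&=[\{\by\mid \HI\modelsht\tau^{\cli}\bl_\by\}],\label{eq:here.cli}\\
s^{\dl}_{E/\bX}(\ba)^H&=[\{\by\mid H\models\tau^{\dl}\bl_\by\}].\label{eq:here.dlv}
\end{align}
Interpretations of these two kinds that satisfy a theory are its \emph{agg-models} and \emph{agg-ht-models}.

\begin{definition}\label{def:stable}
An agg-model $I$ of a theory is \emph{agg-stable} if $H=I$ for every agg-ht-model $\HI$ of the theory. The \emph{fo-$x$ answer sets} of $\Pi$ are the sets $\cI$ obtained from the agg-stable models $I$ of~$\tau^x\Pi$.
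\end{definition}

We have departed from the wording of \citet{fh25} in two places, because the correspondence fails on a literal reading. In both, we follow what their proofs use.

First, their text only asks that the set universe consist of sets of tuples, while their proofs take for granted that it contains the sets in \eqref{eq:here.cli} and~\eqref{eq:here.dlv}. If $\{\langle1\rangle\}$ could be the only set, then $\{p\}$ would be an fo-$x$ answer set of \texttt{p :- \#count\{1 : p\} > 0}, since no $H$ could make $p$ false. Under both solver semantics, the only answer set is~$\emptyset$. We use the power set, as do \citet{cabalar26}.

Second, their text prints $\tau^{\dl}(\mathit{not}\ A)$ as $\sneg\tau^{\cli}A$, while their examples and proofs use $\sneg\tau^{\dl}A$. The printed clause would give \texttt{p :- not \#count\{1 : not p\} > 0} the answer set $\{p\}$, which it does not have under the \dlv\ semantics.

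\section{Correspondence with \clingo\ and \dlv}

We now recall the propositional semantics of the two solvers \citep{gebser15,harrison19} and compare them with Definition~\ref{def:stable}.

\paragraph{Infinitary formulas.}
These formulas are built from ground program atoms, with bounded nesting depth, by implication and by conjunctions $\Gamma^\wedge$ and disjunctions $\Gamma^\vee$ of arbitrary sets of formulas \citep{truszczynski12}. We write $\top$ for $\emptyset^\wedge$, $\bot$ for $\emptyset^\vee$, and $\neg F$ for $F\to\bot$. Satisfaction by a set of ground atoms is classical.

The translation $\tau$ leaves ground atoms and $\bot$ unchanged, and maps a ground comparison to its truth value $\top$ or~$\bot$. It turns $\mathit{not}$ into $\neg$, lists of literals into conjunctions, and instances of rules into implications. Let $A$ be an aggregate atom of an instance, so that $\tau^xA$ has the form $\op(s^x_{E/\bX}(\ba))\prec u$. A set $D\subseteq\Psi$ \emph{justifies} $A$ if $\widehat{\op}([D])\prec u$. Then $\tau A$ is the conjunction of the implications
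\[
F_D:\qquad \bigwedge_{\by\in D}\tau\bl_\by\ \to\bigvee_{\by\in\Psi\setminus D}\tau\bl_\by
\]
over all $D\subseteq\Psi$ that do not justify~$A$. Finally, $\tau\Pi$ is the conjunction of $\tau R$ over all instances $R$ of rules of~$\Pi$.

\paragraph{Reducts and answer sets.}
Let $\cI$ be any set of ground atoms. The formula $F^\cI$ is $\bot$ if $\cI\not\models F$. Otherwise, it is $F$ when $F$ is an atom, and in the remaining cases it is obtained by replacing each immediate subformula $G$ of $F$ by~$G^\cI$. The \emph{$\cli$-reduct} (or FT-reduct) of $\Pi$ relative to $\cI$ is $(\tau\Pi)^\cI$. The \emph{$\dl$-reduct} (or FLP-reduct) is the conjunction of those implications $\tau R$ in $\tau\Pi$ whose antecedent is satisfied by~$\cI$. The set $\cI$ is an \emph{$x$-answer set} of $\Pi$ if it is a $\subseteq$-minimal model of the $x$-reduct relative to itself.

\paragraph{SE-models.}
Following \citet{turner03}, let $\SE^x(\Pi)$ be the set of pairs $(\cH,\cI)$ of sets of ground atoms such that $\cH\subseteq\cI$, $\cI\models\tau\Pi$, and $\cH$ satisfies the $x$-reduct of $\Pi$ relative to~$\cI$. For the FLP-reduct, such pairs were studied by \citet{truszczynski10}.

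Neither reduct relative to $\cI$ changes the truth value of $\tau\Pi$ in~$\cI$: one replaces false subformulas by $\bot$, and the other discards true implications. Hence $(\cI,\cI)\in\SE^x(\Pi)$ iff $\cI\models\tau\Pi$, and
\begin{equation}\label{eq:answer}
\cI\text{ is an $x$-answer set of }\Pi
\quad\text{iff}\quad
\{\cH\mid(\cH,\cI)\in\SE^x(\Pi)\}=\{\cI\}.
\end{equation}

The next two results identify agg-ht-models with SE-models. The first adds existence and uniqueness to Proposition~4 of \citet{fh25}. The second is the equivalence that they reach through grounding.

\begin{proposition}\label{prop:pairs}
Every set of ground atoms over $\cP$ is $\cI$ for exactly one agg-interpretation~$I$. Given $I$, every subset of $\cI$ is $\cH$ for exactly one agg-ht-interpretation $\HI$. For the subset $\cI$ itself, $H=I$.
\end{proposition}

\begin{proposition}\label{prop:se}
For every program $\Pi$, agg-ht-interpretation $\HI$ and $x\in\{\cli,\dl\}$,
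\[
\HI\modelsht\tau^x\Pi\quad\text{iff}\quad(\cH,\cI)\in\SE^x(\Pi).
\]
\end{proposition}

\begin{theorem}\label{thm:main}
For every program $\Pi$ and $x\in\{\cli,\dl\}$, a set of ground atoms is an fo-$x$ answer set of $\Pi$ iff it is an $x$-answer set of~$\Pi$.
\end{theorem}

\begin{proof}[Proof sketch]
A set of atoms falsifies $F_D$ exactly when $D$ is the set of all $\by$ whose conditions $\bl_\by$ it satisfies. So $\tau A$ tests whether this one set justifies $A$, and by \eqref{eq:there} and~\eqref{eq:here.dlv} the FO translation makes the same test. The FT-reduct of $\tau A$ tests one more set, the one in~\eqref{eq:here.cli}. This yields Proposition~\ref{prop:se}. By Proposition~\ref{prop:pairs}, Definition~\ref{def:stable} then becomes~\eqref{eq:answer}.
\end{proof}

As an example, take program~\eqref{eq:example} with $\cH=\emptyset$ and $\cI=\{p\}$. Here $\Psi$ is a singleton, and only $\emptyset$ justifies the aggregate. Conditions \eqref{eq:there} and~\eqref{eq:here.cli} both select $\emptyset$, so for \clingo\ the pair satisfies the body and violates the rule. Condition~\eqref{eq:here.dlv} selects $\Psi$, so for \dlv\ the pair satisfies the rule. This is why $\{p\}$ is an answer set only for \clingo.

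\section{Strong Equivalence}

Programs $\Pi_1$ and $\Pi_2$ are \emph{strongly equivalent for $x$} if, whatever program $\Delta$ is added to both, the results have the same $x$-answer sets. To allow a different semantics on each side, call $\Delta$ \emph{$(x,z)$-neutral} if $\tau^x\Delta$ and $\tau^z\Delta$ have the same agg-ht-models.

\begin{theorem}\label{thm:strong}
For all programs $\Pi_1,\Pi_2$ and $x,z\in\{\cli,\dl\}$, conditions (a) and (b) are equivalent:
\begin{itemize}
\item[(a)] $\tau^x\Pi_1$ and $\tau^z\Pi_2$ have the same agg-ht-models;
\item[(b)] for every $(x,z)$-neutral program $\Delta$, the $x$-answer sets of $\Pi_1\cup\Delta$ are the $z$-answer sets of $\Pi_2\cup\Delta$.
\end{itemize}
\end{theorem}

When $x=z$, every program is neutral and (b) is strong equivalence for~$x$. These cases are Theorems~7 and~8 of \citet{fh25}, and the mixed case is their Theorem~9. Like theirs, our proof uses the contexts introduced by \citet{lpv01}, which here may be infinite.

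For instance, $\tau$ turns rule~\eqref{eq:example} into the classical tautology $\neg\neg p\to p$. Every pair $\cH\subseteq\cI$ is therefore an SE-model of it for \dlv, and the rule is strongly equivalent to the empty program under that semantics. For \clingo, the pair $(\emptyset,\{p\})$ separates the two programs.

\section{Strong Equivalence using Classical Logic}

Condition (a) can be expressed classically by the transformation $\gamma$ of \citet{fh25}, which extends that of \citet{fl23}. Let $\hat\sigma$ be $\sigma$ together with a copy $\hat c$ of each intensional symbol~$c$. Standard interpretations of $\hat\sigma$ are defined by the same conditions as those of~$\sigma$. Write $n(F)$ for $F$ with $\neg$ in place of $\sneg$, and $\hat F$ for $n(F)$ with every intensional symbol replaced by its copy. The transformation $\gamma$ leaves $\bot$ unchanged, commutes with $\wedge,\vee,\forall,\exists$, and is otherwise given by
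\begin{align*}
\gamma F&=F\wedge\hat F\quad\text{for atomic }F,
&\gamma(\neg F)&=\neg\hat F,\\
\gamma(F\to G)&=(\gamma F\to\gamma G)\wedge(\hat F\to\hat G)\quad\text{for }G\neq\bot,
&\gamma(\sneg F)&=\neg\hat F\wedge\neg n(F).
\end{align*}
The theory $\HT$ contains $\forall\bX\,(p(\bX)\to\hat p(\bX))$ for each $p\in\cP$. The theory $\AGG$ contains, for each $E/\bX\in\cS$ and each $x$, the sentences
\begin{align*}
&\forall\bX T\,\bigl(T\in\hat s^x_{E/\bX}(\bX)\leftrightarrow\exists\bY\,\hat C^x\bigr),\\
&\forall\bX T\,\bigl(T\in s^{\cli}_{E/\bX}(\bX)\leftrightarrow\exists\bY\,\gamma C^{\cli}\bigr),\\
&\forall\bX T\,\bigl(T\in s^{\dl}_{E/\bX}(\bX)\leftrightarrow\exists\bY\,n(C^{\dl})\bigr),
\end{align*}
where $E$ is $\bt:\bl$, the variable $T$ is of the tuple sort, and $C^x$ is $T=\mathit{tuple}(\bt)\wedge\tau^x\bl$. The following is their Theorem~12.

\begin{theorem}\label{thm:classical}
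Let $\Pi_1$ and $\Pi_2$ be finite programs, let $\cP$ and $\cS$ consist of their predicate and set symbols, and let $x\in\{\cli,\dl\}$. The programs are strongly equivalent for $x$ iff
\begin{equation}\label{eq:classical}
\bigwedge\HT\wedge\bigwedge\AGG\to\Bigl(\bigwedge\gamma\tau^x\Pi_1\leftrightarrow\bigwedge\gamma\tau^x\Pi_2\Bigr)
\end{equation}
is true in every standard interpretation of~$\hat\sigma$.
\end{theorem}

\section{Discussion and Conclusions}

We have given a direct proof that the FO semantics of \citet{fh25} agrees with the semantics of \clingo\ and \dlv. The proof is short for two reasons. The set functions are explicitly defined from the atoms, so they add nothing to the minimization. Moreover, the infinitary translation of an aggregate tests exactly the sets that these functions denote, so neither translation has to be transformed into the other. The argument applies to any aggregate operation defined on all sets of tuples. Like the original result, it concerns a language without arithmetic and with at most one atom in each head. We have not examined whether it extends to the language of \citet{cabalar26}, where rules may also define functions.

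\section{Proof of Results}

\subsection{Proofs of Section Correspondence with \clingo\ and \dlv}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
A standard interpretation is determined by its set of atoms and its set functions. The sentences $\tau^x\bl_\by$ contain no set functions. Hence the right-hand side of \eqref{eq:there} depends only on $\cI$, and those of \eqref{eq:here.cli} and~\eqref{eq:here.dlv} only on $\cH$ and~$\cI$. All three belong to the set universe. These equations are thus explicit definitions of the set functions, which gives existence and uniqueness. For $H=I$, equations \eqref{eq:here.cli} and~\eqref{eq:here.dlv} reduce to~\eqref{eq:there}, so $\langle I,I\rangle$ is the agg-ht-interpretation with $\cH=\cI$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:se}]
General variables range over the ground terms, so $\HI\modelsht\tau^x\Pi$ iff $\HI\modelsht\tau^xR$ for every instance $R$ of a rule of~$\Pi$. Below, $A$ is an aggregate atom of such an instance. The letter $\alpha$ ranges over these aggregate atoms, ground atoms over $\cP$, ground comparisons, $\bot$, and the literals, lists and instances formed from them.

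The aggregates are handled by one remark. For $D,D'\subseteq\Psi$,
\begin{equation}\label{eq:key}
\text{``if $D\subseteq D'$, then $D'$ meets $\Psi\setminus D$'' is false}\quad\text{iff}\quad D=D'.
\end{equation}

\emph{Step 1: classical satisfaction.}
Let $(J,x)$ be $(I,\cli)$, $(I,\dl)$ or $(H,\dl)$. We claim that
\begin{equation}\label{eq:step1}
J\models\tau^x\alpha\quad\text{iff}\quad\cJ\models\tau\alpha.
\end{equation}
This holds by definition for atoms, comparisons and $\bot$. It is preserved when we form literals, lists and instances, since all connectives are read classically. In particular, it holds for the lists~$\bl_\by$, and only aggregate atoms remain. Put $D_J=\{\by\mid\cJ\models\tau\bl_\by\}$. By \eqref{eq:there} or~\eqref{eq:here.dlv}, the set term in $\tau^xA$ has the value $[D_J]$ in~$J$. By~\eqref{eq:key}, $\cJ$ falsifies $F_D$ iff $D=D_J$. Therefore
\[
\cJ\models\tau A\quad\text{iff}\quad D_J\text{ justifies }A\quad\text{iff}\quad J\models\tau^xA.
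\]

\emph{Step 2: \dlv.}
Let $R$ be an instance, and let $\tau R$ be $F\to G$. Under $\tau^{\dl}$, the head and each body literal of $R$ become an atomic sentence, $\bot$, or a sentence beginning with~$\sneg$. Such a sentence is ht-satisfied iff it is true in both $H$ and~$I$. So, by~\eqref{eq:step1}, $\HI\modelsht\tau^{\dl}R$ iff
\begin{itemize}
\item $\cI\models F\to G$, and
\item if $\cH$ and $\cI$ both satisfy $F$, then both satisfy $G$.
\end{itemize}
Given the first condition, the second says that $\cI\models F$ implies $\cH\models F\to G$. Taken over all instances, these conditions are the definition of $(\cH,\cI)\in\SE^{\dl}(\Pi)$.

\smallskip
\emph{Step 3: \clingo.}
Write $\Vdash F$ for $\cH\models F^\cI$. This implies $\cI\models F$, as otherwise $F^\cI$ is~$\bot$. Hence $(\cH,\cI)\in\SE^{\cli}(\Pi)$ iff $\Vdash\tau\Pi$. Moreover,
\begin{itemize}
\item $\Vdash p(\bt)$ iff $p(\bt)\in\cH$;
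\item $\Vdash\Gamma^\wedge$ iff $\Vdash F$ for all $F\in\Gamma$, and $\Vdash\Gamma^\vee$ iff $\Vdash F$ for some $F\in\Gamma$;
\item $\Vdash F\to G$ iff $\cI\models F\to G$, and $\Vdash F$ implies $\Vdash G$.
\end{itemize}
Indeed, if $\cI$ satisfies the formula on the left, each equivalence is the definition of the reduct, and if it does not, both sides are false. It now suffices to prove
\begin{equation}\label{eq:step3}
\HI\modelsht\tau^{\cli}\alpha\quad\text{iff}\quad{\Vdash\tau\alpha}.
\end{equation}
This holds for atoms, because $\cH\subseteq\cI$, and for comparisons and~$\bot$. The relations $\modelsht$ and $\Vdash$ have the same clauses for conjunction and implication, including $\neg$, and the classical conditions in these clauses agree by~\eqref{eq:step1}. So \eqref{eq:step3} is preserved when we form literals, lists and instances. Again it holds for the lists $\bl_\by$, and only aggregate atoms remain.

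Put $D^*=\{\by\mid{\Vdash\tau\bl_\by}\}$. By~\eqref{eq:here.cli}, the set term in $\tau^{\cli}A$ has the value $[D^*]$ in~$H$. Applying \eqref{eq:key} to each of the two conditions in the clause for implication, we see that $\Vdash F_D$ fails iff $D=D_I$ or $D=D^*$. Therefore
\[
{\Vdash\tau A}\quad\text{iff}\quad D_I\text{ and }D^*\text{ justify }A\quad\text{iff}\quad I\text{ and }H\text{ satisfy }\tau^{\cli}A.
\]
Since $\tau^{\cli}A$ is atomic, the last condition is $\HI\modelsht\tau^{\cli}A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An agg-interpretation $I$ is an agg-stable model of $\tau^x\Pi$ iff
\[
\{H\mid\HI\text{ is an agg-ht-model of }\tau^x\Pi\}=\{I\}.
\]
By Propositions~\ref{prop:pairs} and~\ref{prop:se}, this is equivalent to the right-hand side of~\eqref{eq:answer}, so it holds iff $\cI$ is an $x$-answer set of~$\Pi$. Finally, a minimal model of a formula contains only atoms that occur in it. Every $x$-answer set is thus a set of atoms over $\cP$, and comes from an agg-interpretation by Proposition~\ref{prop:pairs}.
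\end{proof}

\subsection{Proof of Section Strong Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Membership of a pair in $\SE^x(\Pi)$ depends only on its atoms whose predicate symbols occur in~$\Pi$. By Propositions~\ref{prop:pairs} and~\ref{prop:se}, condition~(a) therefore means $\SE^x(\Pi_1)=\SE^z(\Pi_2)$, whichever signature is used. Likewise, $\Delta$ is neutral iff $\SE^x(\Delta)=\SE^z(\Delta)$. Relative to a model of the program, both reducts are formed one instance at a time, so
\begin{equation}\label{eq:union}
\SE^x(\Pi\cup\Delta)=\SE^x(\Pi)\cap\SE^x(\Delta).
\end{equation}
Now (a) implies (b) by \eqref{eq:answer} and~\eqref{eq:union}.

For the converse, given $\cH\subseteq\cI$, let $\Delta_{\cH,\cI}$ consist of the atoms of $\cH$ as facts and the rules $B\ruleo B'$ for all $B,B'\in\cI\setminus\cH$. This program has no negation or aggregates, so its two FO translations are identical and it is neutral. All its atoms belong to $\cI$, so $\cI$ satisfies $\tau\Delta_{\cH,\cI}$ and neither reduct relative to $\cI$ changes this formula. The subsets of $\cI$ that satisfy it are exactly $\cH$ and~$\cI$. By \eqref{eq:answer} and~\eqref{eq:union}, for every $\Pi$ and $x$:
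\begin{itemize}
\item $\cI\models\tau\Pi$ iff $(\cI,\cI)\in\SE^x(\Pi)$ iff $\cI$ is an $x$-answer set of $\Pi\cup\Delta_{\cI,\cI}$;
\item for $\cH\neq\cI$, we have $(\cH,\cI)\in\SE^x(\Pi)$ iff $\cI\models\tau\Pi$ and $\cI$ is not an $x$-answer set of $\Pi\cup\Delta_{\cH,\cI}$.
\end{itemize}
These equivalences recover the SE-models of a program from its answer sets in neutral contexts, in the same way for both semantics. Hence (b) implies $\SE^x(\Pi_1)=\SE^z(\Pi_2)$.
\end{proof}

\subsection{Proof of Section Strong Equivalence using Classical Logic}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
A standard interpretation $K$ of $\hat\sigma$ amounts to a pair of standard interpretations of $\sigma$: the original intensional symbols give $H$, and their copies give~$I$. By construction, $K\models n(F)$ iff $H\models F$, and $K\models\hat F$ iff $I\models F$. Furthermore, $K\models\HT$ iff $\HI$ is an ht-interpretation. In that case,
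\begin{equation}\label{eq:gamma}
K\models\gamma F\quad\text{iff}\quad\HI\modelsht F
\end{equation}
by induction on~$F$. Indeed, every clause of $\gamma$ except the one for $\neg$ restates the corresponding clause of~$\modelsht$. For $\neg$, note that $\HI\modelsht G$ implies $I\models G$: this is explicit in the first and third clauses of $\modelsht$ and is preserved by the second. So $\HI\modelsht G\to\bot$ iff $I\not\models G$ iff $K\models\neg\hat G$.

By these equivalences, the three forms of sentences in $\AGG$ say that the two sides of \eqref{eq:there}, \eqref{eq:here.cli} and~\eqref{eq:here.dlv}, respectively, have the same elements. Thus the standard models of $\HT\cup\AGG$ correspond exactly to the agg-ht-interpretations. By~\eqref{eq:gamma}, sentence~\eqref{eq:classical} is true in all standard interpretations iff $\tau^x\Pi_1$ and $\tau^x\Pi_2$ have the same agg-ht-models. Theorem~\ref{thm:strong} with $z=x$ completes the proof.
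\end{proof}

\end{document}
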